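# The Query Complexity of Attacking Random Noise Defense: A Sharp Law for All Adaptive Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Noise Defense (RND) adds secret Gaussian noise of standard deviation $\nu$ to every query. We determine how many queries the best attack needs, in the worst case over models, to find a nearly optimal perturbation against it. Let $d$ be the input dimension and $r$ the Euclidean radius of the allowed perturbations in units of $\nu$. For $1\ll r\ll\sqrt d$, the answer is
$$(d/r^2)^{(1/4+o(1))\,r^2}.$$
We also find the whole trade-off: with $d^q$ queries in high dimension, the attacker loses $\Phi(r-2\sqrt q)$ in success probability relative to a white-box attacker, up to an error that vanishes as $q$ grows. The lower bound covers every adaptive score-based attack. The matching attack is nonadaptive, uses only labels, and works for every model. The cost becomes linear in $d$ if the noise is revealed, and also if its level is randomized. Uniform noise on a ball at least doubles the leading exponent.

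## 1 Introduction

A query-based attacker learns about a model only through its answers. RND, studied by Qin, Fan, Zha and Wu [1] and by Byun, Go and Kim [2], perturbs each query before evaluating it. The purpose is to make the remaining adversarial examples expensive to find.

Qin et al. support this with convergence bounds for a zero-order attack and its averaged variant. The bounds deteriorate with the ratio of $\nu$ to the attacker's probing scale $\mu$. They are upper bounds for particular attacks, however, and they concern stationary points. They leave open the security question: **how many queries does RND force on an attacker who knows the defense and may use any strategy?**

We answer this question in the minimax sense. Our contributions are as follows.

- **A lower bound for all attacks.** There are Lipschitz models with a perturbation that almost always defeats RND, yet finding any useful perturbation takes $(d/r^2)^{(1/4-o(1))r^2}$ queries. With the noise switched off, $d-1$ queries find it.
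- **A matching attack.** Gaussian probes at several small scales, extrapolated to scale zero, give a globally near-optimal attack on every model.
- **The trade-off curve.** In the worst case, a budget of $Q$ queries lets the attacker see to distance about $2\nu\sqrt{\log Q/\log d}$ from the benign input, and no farther.
- **The source of the protection.** It depends on the noise being secret and on its norm being concentrated. Extra randomness in the noise level destroys it.

## 2 Related Work

**Query-based Attacks.** Practical attacks use gradient estimation [3] or random search [4], and handle randomness by averaging [5]. Salman et al. [6] attack the smoothed classifiers of [7], in a setting where the attacker draws the noise. Głuch and Urbanke [8] also compare query-bounded attackers with white-box ones. Their lower bounds are in terms of the entropy of decision boundaries.

**Black-Box Defenses.** The closest work is [1]. Later analyses of feature noise [9] and of modified outputs [10, 11] study how a defense misleads particular update rules. We know of no earlier determination of the minimax cost of a globally near-optimal attack on RND. Optimization under input noise has also been studied in kernel models [12].

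**Lower Bounds and Polynomial Approximation.** Hiding a direction by matching Gaussian moments comes from statistical-query lower bounds [13]. Its connection with $L^1$ polynomial approximation appears in [14]. Exact function queries can overcome such constructions [15], and our result shows that queries with secret input noise cannot.

For ridge bandits on the unit ball, a link function $t^k$ costs about $d^k$ observations [16]. Our queries are unrestricted, and the relevant degree has to be determined. The location $\sqrt{2k}$ that determines it is the classical Mhaskar–Rakhmanov–Saff endpoint [17], and we prove the estimates we need directly. Gaussian thin shells also underlie the sampling lower bound of [18]. Our attack uses the standard devices of Richardson extrapolation and median of means.

## 3 Preliminaries

### 3.1 Black-Box Attacks under RND

A model is described by a measurable margin loss $f:\mathbb R^d\to\mathbb R$, and $x$ is misclassified when $f(x)<0$. RND answers a query $x$ with $f(x+\nu v)$, where $v\sim N(0,I)$ is fresh and secret. The success probability of an input against the defended model is
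$$P_f(x)=\Pr[f(x+\nu v)<0].$$

For a benign input $x_0$ and $2\le p\le\infty$, set
$$\mathcal N_R=\{x:\|x-x_0\|_p\le R\},\qquad r=R\,d^{1/2-1/p}/\nu .$$
An attack knows $x_0,R,p$ and $\nu$. It may be randomized, adaptive and computationally unbounded, and may query anywhere in $\mathbb R^d$. It outputs a point $\hat x\in\mathcal N_R$.

### 3.2 Query Complexity

**Definition 1.** *The minimax gap and the query complexity are*
$$\operatorname{Gap}(Q)=\inf_{\text{attacks with }\le Q\text{ queries}}\ \sup_f\Big(\max_{\mathcal N_R}P_f-\mathbb E P_f(\hat x)\Big),\qquad Q^*(\varepsilon)=\min\{Q:\operatorname{Gap}(Q)\le\varepsilon\}.$$

**Notations.** $Z$ is a standard normal variable, with density $\gamma$ and distribution function $\Phi$. Vector norms without a subscript are Euclidean. $C$ denotes an absolute constant that may change between occurrences. We write $\eta_k=k^{-1/6}\log k$.

## 4 Theoretical Analysis of RND against Arbitrary Attacks

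### 4.1 The Lower Bound

**Theorem 1.** *Let $k\ge2$ be an integer and let $1\le Q\le(d/(Ck))^{k/2}$. There is a finite family of $1$-Lipschitz losses $f_\theta$, with points $x_\theta\in\mathcal N_R$, such that:*

1. *For every $\theta$, $\ P_{f_\theta}(x_0)\le C/k$ and $P_{f_\theta}(x_\theta)\ge\Phi(r-\sqrt{2k})-C\eta_k$.*
2. *For uniformly random $\theta$, every $Q$-query attack has $\mathbb E P_{f_\theta}(\hat x)\le C/k$.*
3. *With the noise switched off, $d-1$ queries determine $x_\theta$.*

*In particular, $\operatorname{Gap}(Q)\ge\Phi(r-\sqrt{2k})-C\eta_k$.*

**Remark 1.** The hard models leave no useful probing scale. Small probes reveal little because $k$ Hermite coefficients vanish. Probes with $\mu\gg\nu(k/d)^{1/4}$ push the noisy query beyond the typical shell of the noise, where the model carries no information. This makes rigorous, in the worst case, the observation in [1] that an attacker cannot keep increasing $\mu$.

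### 4.2 A Matching Attack

**Theorem 2.** *For every integer $2\le k\le d$, there is a nonadaptive attack that makes at most $(Cd/k)^{k/2}$ queries, uses only the signs of the answers, and satisfies*
$$\mathbb E P_f(\hat x)\ge\max_{\mathcal N_R}P_f-\Phi(r-\sqrt{2k})-C\eta_k$$
*for every measurable $f$.*

The attack probes at scales $\mu\asymp\nu(k/d)^{1/4}$. Together, the two theorems give our main result.

**Corollary 1.** *(i) For $q\ge2$, all $d\ge d_0(q)$ and all $r$,*
$$\big|\operatorname{Gap}(\lfloor d^q\rfloor)-\Phi(r-2\sqrt q)\big|\le Cq^{-1/6}\log q .$$
*(ii) Fix $\varepsilon\in(0,1)$. If $r\ge C_\varepsilon$ and $d\ge C_\varepsilon r^2$, then*
$$\frac{\log Q^*(\varepsilon)}{\log(d/r^2)}=\frac{\big(r+\Phi^{-1}(1-\varepsilon)\big)^2}{4}+O_\varepsilon\!\left(r^{2/3}\log r+\frac{r^2}{\log(d/r^2)}\right).$$

Thus **neither adaptivity nor access to scores changes the leading exponent**. The leading exponent is also the same for $\varepsilon=0.99$ as for $\varepsilon=0.01$.

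**The effect of $\nu$.** Increasing $\nu$ decreases $r$. More noise can slow a particular local attack, and can make the best perturbation less harmful, but it makes that perturbation easier to find in the worst case. When $r^2\ge d$, Theorem 1 with $k$ a small multiple of $d$ gives a lower bound of $e^{\Omega(d)}$.

### 4.3 The Choice of Noise

In (b) and (c) below, both the answers and $P_f$ use the modified noise.

**Theorem 3.**

*(a) Revealed noise. Suppose that $v$ is returned with each answer. For every $b\ge0$ and $\varepsilon\in(0,1)$, a gap of at most $\Phi(r-b)+\varepsilon$ is attained with $Cd\,e^{b^2/2}\varepsilon^{-2}\log((2+r)/\varepsilon)$ queries.*

*(b) Random noise level. Suppose that the secret noise is $\nu\sqrt S\,v$, where $S\ge1/2$ is fresh, secret and independent of $v$, with a density $p_S$. Then $Q^*(\varepsilon)\le C(r,\varepsilon,p_S)\,d$.*

*(c) Ball noise. Suppose that $p=2$ and the secret noise is uniform on the ball of radius $\nu\sqrt d$. For $k\ge2$, $d\ge d_0(k,r)$ and $1\le Q\le(d/(Ck))^k$, we have $\operatorname{Gap}(Q)\ge\Phi(r-\sqrt{2k})-C\eta_k$.*

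By (b), **drawing the variance uniformly from any fixed small interval around $\nu^2$ reduces the dependence on $d$ to linear**. Ball noise has asymptotically the same variance per coordinate as RND, and by (c) it squares the lower bound.

## 5 Conclusion

In the worst case, secret Gaussian noise raises the cost of a near-optimal attack from linear in $d$ to a power of $d$ with exponent about $r^2/4$. The result does not certify a given trained network, since the hard models are built for the proof. The upper bound counts queries only, and its final search may take time exponential in $d$. We have not optimized the constants.

---

## Supplementary Materials

Section A discusses societal impacts. Section B collects the lemmas. Sections C, D and E prove the results of Sections 4.1, 4.2 and 4.3.

## A Societal Impacts

The lower bound applies to auditors as well as attackers. A noise-defended model can pass every feasible black-box test and still contain a reliable adversarial example known to its builder. By Theorem 3(a), disclosing the noise to an auditor can greatly reduce the number of queries an audit needs.

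## B Definitions and Lemmas

By translating and scaling, take $x_0=0$ and $\nu=1$. Then $\mathcal N_R$ lies in the Euclidean ball of radius $r$. Write $h=\mathbf 1\{f<0\}$. We assume that $k$ exceeds a large absolute constant, since otherwise the claims involving $k$ are trivial after enlarging $C$. Set
$$b=\sqrt{2k},\qquad\tau=k^{-1/3},\qquad\sigma^2=2\tau,\qquad\Delta=6\eta_k .$$

### B.1 Hermite Approximation

**Definition 2.** *Let $H_j(t)=\mathbb E(t+iZ)^j/\sqrt{j!}$ be the orthonormal polynomials for $\gamma$, and let*
$$\psi_j(t)=\pi^{-1/4}H_j(\sqrt2\,t)e^{-t^2/2}.$$
*Let $\Pi$ be the orthogonal projection of $L^2(\mathbb R,dt)$ onto the span of $\psi_0,\dots,\psi_{k-1}$. This span consists of the functions $L\gamma$ with $L$ a polynomial of degree less than $k$. Write $\|L\|_\gamma^2=\mathbb EL(Z)^2$.*

We use the following classical facts [19, 20]. The $\psi_j$ form an orthonormal basis, $|\psi_j|\le1$, and $\int t^2\psi_j^2=j+\frac12$. Cauchy–Schwarz with weight $1+t^2$ then gives $\|\psi_j\|_1\le\sqrt{\pi(j+3/2)}$. For $0<\varrho<1$ and $\kappa=(1-\varrho)/(1+\varrho)$, Mehler's formula is
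$$\sum_j\varrho^j\psi_j(s)\psi_j(t)=\frac{1}{\sqrt{\pi(1-\varrho^2)}}\exp\Big(-\frac{\kappa(s+t)^2}{4}-\frac{(s-t)^2}{4\kappa}\Big).\tag{1}$$
If $Z,Z'$ are jointly Gaussian standard normals with correlation $c$, then
$$\mathbb E[H_j(Z')\mid Z]=c^jH_j(Z).\tag{2}$$

Completing the square and using $\mathbb EH_j(a+Z)=a^j/\sqrt{j!}$ gives
$$\int\gamma(s-t)\psi_j(s)\,ds=(4\pi)^{-1/4}e^{-t^2/4}\frac{(t/\sqrt2)^j}{\sqrt{j!}}.\tag{3}$$
Finally, the definition of $H_j$ and the inequalities of Jensen and Minkowski give, for complex $|\zeta|\le2$,
$$\mathbb E|H_j(\zeta Z)|^2\le9^j\,\mathbb EZ^{2j}/j!\le25^j.\tag{4}$$

The first lemma says that a narrow bump at $a$ has Hermite degree close to $a^2/2$. Both of our bounds rest on it.

**Lemma 1.** *Let $B_a$ be the density of $N(a,\sigma^2)$ and let $c_j(a)=\int B_a\psi_j$. For $|a|\le2b$ and $j\ge0$,*
$$c_j(a)^2\le Ck^{1/6}e^{-\tau|2j-a^2|}.$$

*Proof.* Integrate (1) against $B_a(s)B_a(t)$. Under this measure, $(s+t)/2$ and $(s-t)/2$ are independent normals with variance $\sigma^2/2$ and means $a$ and $0$. Hence
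$$\sum_j\varrho^jc_j(a)^2=\frac{\exp\big(-\kappa a^2/(1+\kappa\sigma^2)\big)}{\sqrt\pi\,(1+\varrho)\sqrt{(1+\kappa\sigma^2)(\kappa+\sigma^2)}}.$$
The right side is analytic at every $\varrho>0$ with $\kappa>-\sigma^2$. By Pringsheim's theorem, a power series with nonnegative coefficients is singular at its radius of convergence. The identity therefore holds for all such $\varrho$.

Take $\varrho=e^{\pm2\tau}$, so that $\kappa=\mp\tanh\tau$ and $\kappa+\sigma^2\ge\tau$. The exponent on the right is $\pm\tau a^2+O(\tau^3a^2)$, and $\tau^3a^2\le8$. Thus $e^{\pm2\tau j}c_j(a)^2\le C\tau^{-1/2}e^{\pm\tau a^2}$ for both signs. $\square$

Since $\tau b\Delta=6\sqrt2\log k$, Lemma 1 implies
$$|c_j(a)|\le\begin{cases}k^{-4}, & j<k,\quad b+\Delta\le a\le2b,\\ k^{-4}e^{-\tau(j-k)}, & j\ge k,\quad |a|\le b-\Delta.\end{cases}\tag{5}$$
The next two proofs also use that $\Phi$ is $1$-Lipschitz and that $\sup_t|\Phi(t/\sqrt{1\pm\sigma^2})-\Phi(t)|\le C\sigma^2$.

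**Lemma 2.** *There is a real-analytic Lipschitz function $g:\mathbb R\to[-\frac1{2k},1+\frac1{2k}]$ in $L^2(\mathbb R)$ that is not even and satisfies $\Pi g=0$,*
$$\big(\mathbb Eg(t+Z)\big)^2\le b\,\frac{(t^2/2)^k}{k!}\qquad(t\in\mathbb R),\tag{6}$$
$$\mathbb Eg(\rho+Z)\ge\Phi(\rho-b)-C\eta_k\qquad(0\le\rho\le3b/2).\tag{7}$$

*Proof.* Put $\varphi=\int_{b+\Delta}^{2b}B_a\,da$ and $g=\varphi-\Pi\varphi$. We have $0\le\varphi\le1$, and (5) gives $|\Pi\varphi|\le bk^{-3}\le1/(2k)$. Both terms are analytic and Lipschitz. The function $g$ is not even, since $g(3b/2)$ is near $1$ and $g(-3b/2)$ is near $0$.

Next, $\|g\|_2^2\le\|\varphi\|_2^2\le b$. As $\Pi g=0$, Cauchy–Schwarz and (3) bound the left side of (6) by
$$b\sum_{j\ge k}e^{-t^2/2}\frac{(t^2/2)^j}{j!}\le b\,\frac{(t^2/2)^k}{k!}.$$
Finally, $\mathbb E\varphi(\rho+Z)=\Pr[b+\Delta\le\rho+\sqrt{1+\sigma^2}\,Z\le2b]$, which gives (7). $\square$

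**Lemma 3.** *For each $\rho\ge0$ there are a polynomial $L_\rho$ of degree less than $k$ and a function $e_\rho\ge0$ such that*
$$\|L_\rho\|_\gamma\le C^k,\qquad\int e_\rho\le\Phi(\rho-b)+C\eta_k,\qquad\|\gamma(\cdot-\rho)-L_\rho\gamma-e_\rho\|_1\le1/k .$$

*Proof.* For $a\sim N(\rho,1-\sigma^2)$ we have $\gamma(\cdot-\rho)=\mathbb EB_a$. Define
$$e_\rho=\mathbb E\big[B_a\mathbf 1\{|a|>b-\Delta\}\big],\qquad L_\rho\gamma=\mathbb E\big[(\Pi B_a)\mathbf 1\{|a|\le b-\Delta\}\big].$$
Then $\int e_\rho=\Pr[|a|>b-\Delta]$, which satisfies the stated bound. By (5), the $L^1$ error is at most
$$\sum_{j\ge k}k^{-4}e^{-\tau(j-k)}\sqrt{\pi(j+3/2)}\le1/k.$$
The bound on $\|L_\rho\|_\gamma$ follows from $|c_j(a)|\le1$, the identity $\psi_j(t)/\gamma(t)=(4\pi)^{1/4}H_j(\sqrt2\,t)$, and (4). $\square$

### B.2 Two Standard Statistical Lemmas

**Lemma 4.** *Let $\theta$ be random and $0<\delta\le1/4$. An oracle answers $x$ with a fresh bit of mean $2\delta+s_\theta(x)\in[\delta,1-\delta]$. Suppose that $\mathbb E_\theta s_\theta(x)^2\le\Sigma$ for every $x$. Then the output of any adaptive $Q$-query algorithm satisfies*
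$$\mathbb E[2\delta+s_\theta(\hat x)]\le2\delta+\sqrt\Sigma+\sqrt{Q\Sigma/\delta}.$$

*Proof.* Let $\mathbb P_\theta$ be the law of the transcript and output. Let $\mathbb P_0$ be their law when every bit has mean $2\delta$. Under $\mathbb P_0$, the queries and output are independent of $\theta$, so the left side would be at most $2\delta+\sqrt\Sigma$.

Bounding KL divergence by $\chi^2$ divergence, an answer at $x$ contributes at most $2s_\theta(x)^2/\delta$. The chain rule gives $\mathbb E_\theta\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le2Q\Sigma/\delta$. By the inequalities of Pinsker and Jensen, $\mathbb E_\theta\mathrm{TV}(\mathbb P_0,\mathbb P_\theta)\le\sqrt{Q\Sigma/\delta}$. $\square$

**Lemma 5.** *Let $P:\mathcal N_R\to[0,1]$ be $1$-Lipschitz, $0<\alpha\le1$ and $\beta\ge0$. Suppose that one round of queries yields, simultaneously for all $x\in\mathcal N_R$, estimates $\xi_x$ with*
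$$\mathbb E\xi_x^2\le V,\qquad P(x)-\beta-\alpha\le\mathbb E\xi_x\le P(x)+\alpha .$$
*Then $C(1+V/\alpha^2)\,d\log((2+r)/\alpha)$ independent rounds suffice to output $\hat x$ with $\mathbb EP(\hat x)\ge\max P-\beta-6\alpha$.*

*Proof.* Choose an $\alpha$-net inside $\mathcal N_R$ with at most $(1+2r/\alpha)^d$ points. By Chebyshev's inequality, an average of $\lceil4V/\alpha^2\rceil$ rounds is within $\alpha$ of $\mathbb E\xi_x$ with probability at least $3/4$. By Hoeffding's inequality, the median of $Cd\log((2+r)/\alpha)$ such averages has this accuracy at all net points with probability at least $1-\alpha$.

Output the net point with the largest median. The loss is at most $\beta+5\alpha$ on this event, and at most $1$ otherwise. $\square$

For Gaussian noise of variance at least $1/2$, and for mixtures of such noises, $P_f$ is $1$-Lipschitz. Indeed, shifting the noise by $y$ changes its law by at most $\|y\|$ in total variation.

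## C Proof of Section 4.1

*Proof of Theorem 1.* Since $Q\ge1$, the hypothesis gives $d\ge Ck$, so we may assume $n:=d-1\ge4k$. Set $\delta=1/k$.

**The hidden direction.** Draw $\theta$ uniformly from $\{\pm n^{-1/2}\}^n\times\{0\}$. For $z\in\mathbb R^d$, let $z^\perp$ be its projection onto the orthogonal complement of $\theta$ and $e_d$. This subspace has dimension $n-1$.

Let $\chi(s)$ equal $1$ for $s\le n+2\sqrt{kn}$, equal $0$ for $s\ge n+3\sqrt{kn}$, and be linear in between. With $g$ from Lemma 2, define
$$G_\theta(z)=2\delta+(1-4\delta)\,g(\langle\theta,z\rangle)\,\chi(\|z^\perp\|^2)\in[\delta,1-\delta].$$
Consider first the oracle that returns a bit of mean $\mathbb EG_\theta(x+v)=2\delta+s_\theta(x)$. Since $\langle\theta,v\rangle$ and $v^\perp$ are independent,
$$s_\theta(x)=(1-4\delta)\;\mathbb Eg(\langle\theta,x\rangle+Z)\;\mathbb E\chi(\|x^\perp+v^\perp\|^2).\tag{8}$$

**Every query has a small signal.** Let $\lambda=\sqrt{k/n}\le1/2$. Markov's inequality for $e^{-\lambda\|x^\perp+v^\perp\|^2}$, together with $\log(1+2\lambda)\ge2\lambda-2\lambda^2$, gives
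$$\mathbb E\chi(\|x^\perp+v^\perp\|^2)\le\frac{e^{\lambda(n+3\sqrt{kn})}}{(1+2\lambda)^{(n-1)/2}}\,e^{-\lambda\|x^\perp\|^2/(1+2\lambda)}\le e^{5k-\lambda\|x^\perp\|^2/2}.\tag{9}$$

Fix $x$ and put $u=\sum_{i\le n}x_i^2$. By Hoeffding's inequality, $\langle\theta,x\rangle^2>u/2$ has probability at most $2e^{-n/4}$. Outside this event, $\|x^\perp\|^2\ge u/2$. Even moments of a Rademacher sum are at most the corresponding Gaussian moments, so $\mathbb E_\theta\langle\theta,x\rangle^{2k}\le2^kk!\,(u/n)^k$. Combining these facts with (6), (8) and (9),
$$\mathbb E_\theta s_\theta(x)^2\le2e^{-n/4}+b\,e^{10k}(u/n)^ke^{-\lambda u/2}.$$
Maximizing over $u$ gives $(u/n)^ke^{-\lambda u/2}\le(k/(\lambda n))^k=(k/n)^{k/2}$. Also $e^{-n/4}\le(k/n)^{k/2}$. Hence, for an absolute constant $C_1$,
$$\sup_{x\in\mathbb R^d}\mathbb E_\theta s_\theta(x)^2\le\Sigma:=(C_1k/d)^{k/2}.$$
Take $C\ge4C_1$ in the theorem, so that $Q\Sigma\le2^{-k}$. Lemma 4 then bounds the expected bit mean at the attacker's output by $C/k$.

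**The planted point.** Let $\rho=(1-1/d)\min\{r,3b/2\}$ and $x_\theta=\rho\theta$. Then $\|x_\theta\|_p=\rho\,n^{1/p-1/2}\le R$ and $x_\theta^\perp=0$. Chebyshev's inequality gives $\mathbb E\chi(\|v^\perp\|^2)\ge1-1/k$. By (7) and (8),
$$2\delta+s_\theta(x_\theta)\ge\Phi(\rho-b)-C\eta_k\ge\Phi(r-b)-C\eta_k .$$
By (6), $s_\theta(0)=0$.

**A deterministic Lipschitz model.** Put $M=k(Q+1)$ and $\Lambda(t)=1-2\operatorname{dist}(t,\mathbb Z)$. Define
$$\Psi(G,U)=\begin{cases}(U-G)/G,&U<G,\\(U-G)/(1-G),&U\ge G,\end{cases}\qquad f_\theta(z)=\Psi\big(G_\theta(z),\Lambda(Mz_d)\big).$$
These functions are Lipschitz. Dividing them by a common positive constant makes them $1$-Lipschitz and changes nothing else.

Suppose that $U$ is uniform on $[0,1]$ and independent of $G$. Then $\Psi(G,U)$ is negative with probability $\mathbb EG$, and its magnitude is uniform on $[0,1]$ and independent of its sign. Such a score can be simulated from one answer of the bit oracle.

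Now $G_\theta$ does not depend on $z_d$. For every $x_d$, the law of $\Lambda(M(x_d+v_d))$ is within $1/M$ of uniform in total variation. To see this, add an independent uniform variable on $[0,1/M]$ to $v_d$. This changes the law of $v_d$ by at most $1/M$ and makes the value of $\Lambda$ exactly uniform.

Consequently, the bit oracle simulates all $Q$ score queries with total error at most $Q/M\le1/k$. Moreover, $|P_{f_\theta}-2\delta-s_\theta|\le1/k$ everywhere. This proves claims 1 and 2.

**Without noise.** Since $g$ is analytic and not even, some $t\in(0,1]$ has $g(t)\ne g(-t)$. For each $i\le n$, query $z=t\sqrt n\,e_i+e_d/(4M)$. At this point $\chi=1$, $\Lambda=1/2$ and $\langle\theta,z\rangle=t\operatorname{sign}(\theta_i)$. The function $\Psi(\cdot,1/2)$ is strictly decreasing, so the answer reveals $\theta_i$. This proves claim 3. $\square$

## D Proof of Section 4.2

### D.1 Estimating Moments without Seeing the Noise

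The attacker cannot correlate an answer with the secret noise. It can correlate the answer with its own probe, but probing increases the total variance. We remove that effect by extrapolation.

Let $0<\omega\le1/4$ and $W=\frac12\sqrt{k/d}$. For $i=0,\dots,k$, set
$$w_i=\omega W(1+i/k),\qquad\lambda_i=\prod_{l\ne i}\frac{w_l}{w_l-w_i}.$$
One round draws independent $u_i\sim N(0,I)$, queries $\sqrt{w_i}\,u_i$, and records $Y_i=h(\sqrt{w_i}\,u_i+v_i)$. For a unit vector $\theta$ and a polynomial $L=\sum_{j<k}a_jH_j$, define
$$L^{[w]}=\sum_{j<k}a_j\Big(\frac{1+w}{w}\Big)^{j/2}H_j,\qquad\xi(\theta,L)=\sum_{i=0}^k\lambda_iY_i\,L^{[w_i]}(\langle\theta,u_i\rangle).$$

**Lemma 6.** *For $z\sim N(0,I)$,*
$$\big|\mathbb E\xi(\theta,L)-\mathbb E[h(z)L(\langle\theta,z\rangle)]\big|\le(C\omega)^k\|L\|_\gamma,$$
$$\mathbb E\xi(\theta,L)^2\le(C/\omega)^k(d/k)^{(k-1)/2}\|L\|_\gamma^2 .$$

*Proof.* For complex $|w|<1$, using principal branches, put
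$$T(w)=\int h(y)\,L\Big(\frac{\langle\theta,y\rangle}{\sqrt{1+w}}\Big)\frac{e^{-\|y\|^2/(2(1+w))}}{(2\pi(1+w))^{d/2}}\,dy .$$
The integral converges locally uniformly, so $T$ is holomorphic. The quantity to be estimated is $T(0)$.

For real $w>0$, the vector $(\sqrt w\,u+v)/\sqrt{1+w}$ is standard Gaussian. Each of its coordinates has correlation $\sqrt{w/(1+w)}$ with the same coordinate of $u$. Thus (2) gives $\mathbb E\xi(\theta,L)=\sum_i\lambda_iT(w_i)$.

Let $|w|\le W$ and $\vartheta=\arg(1+w)$, so that $|\sin\vartheta|\le W\le1/2$. The modulus of the Gaussian factor in $T$ is $(\cos\vartheta)^{-d/2}$ times the density of $N(0,(|1+w|/\cos\vartheta)I)$. Under this density, the argument of $L$ is $\zeta Z$ with $|\zeta|=(\cos\vartheta)^{-1/2}\le2$. By (4),
$$|T(w)|\le(1-W^2)^{-d/4}\sum_{j<k}|a_j|5^j\le e^{k/8}\sum_{j<k}|a_j|5^j\le C^k\|L\|_\gamma .$$

The $\lambda_i$ are the Lagrange weights for evaluation at $0$. The residue theorem gives
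$$T(0)-\sum_i\lambda_iT(w_i)=\frac1{2\pi\mathrm i}\oint_{|w|=W}T(w)\prod_{i=0}^k\frac{w_i}{w_i-w}\,\frac{dw}{w}.$$
Each factor of the product has modulus at most $4\omega$. This proves the first claim.

For the second, we have
$$\sum_i|\lambda_i|\le\sum_i\frac{(2k)^k}{i!\,(k-i)!}\le(4e)^k,\qquad\|L^{[w_i]}\|_\gamma\le\Big(\frac2{\omega W}\Big)^{(k-1)/2}\|L\|_\gamma .$$
The claim follows from $|Y_i|\le1$ and Minkowski's inequality. $\square$

### D.2 The Attack

*Proof of Theorem 2.* If $r>3b/2$, the claim is trivial, so assume $r\le3b/2$. Write $x\in\mathcal N_R$ as $\rho\theta$, with $\|\theta\|=1$ and $0\le\rho\le r$. Use the estimate $\xi_x=\xi(\theta,L_\rho)$, where $L_\rho$ comes from Lemma 3. The queries do not depend on $x$.

Let $\bar h(t)=\mathbb E[h(z)\mid\langle\theta,z\rangle=t]\in[0,1]$. Then
$$P_f(x)=\int\bar h(t)\gamma(t-\rho)\,dt,\qquad\mathbb E[h(z)L_\rho(\langle\theta,z\rangle)]=\int\bar h\,L_\rho\,\gamma .$$
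Choose the absolute constant $\omega$ so small that the bias in Lemma 6 is at most $1/k$ for every $L_\rho$. Since $e_\rho\ge0$, Lemma 3 gives
$$P_f(x)-\Phi(r-b)-C\eta_k-2/k\le\mathbb E\xi_x\le P_f(x)+2/k .$$
Also $\mathbb E\xi_x^2\le C^k(d/k)^{(k-1)/2}$.

Apply Lemma 5 with $\alpha=2/k$ and $\beta=\Phi(r-b)+C\eta_k$. The gap is at most $\Phi(r-\sqrt{2k})+C\eta_k$. After absorbing polynomial factors in $k$, the number of queries is at most
$$C^kd\,(d/k)^{(k-1)/2}\le(Cd/k)^{(k+1)/2}.$$
Finally, run this attack with $k-1$ in place of $k$. This gives the stated query count and changes $\sqrt{2k}$ by only $O(k^{-1/2})$. $\square$

*Proof of Corollary 1.* For (i), apply Theorem 1 with $k=\lfloor2q\rfloor+1$ and Theorem 2 with $k=\lceil2q\rceil-1$. Both budget conditions hold for large $d$, and in both cases $\sqrt{2k}=2\sqrt q+O(q^{-1/2})$.

For (ii), choose integers $k_\pm$ with
$$\sqrt{2k_\pm}=r+\Phi^{-1}(1-\varepsilon)\pm A_\varepsilon r^{-1/3}\log r+O(1/r).$$
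If $A_\varepsilon$ is large enough, and then $r$ is large enough, we have
$$\Phi(r-\sqrt{2k_-})-C\eta_{k_-}>\varepsilon\ge\Phi(r-\sqrt{2k_+})+C\eta_{k_+}.$$
The theorems give $(d/(Ck_-))^{k_-/2}\le Q^*(\varepsilon)\le(Cd/k_+)^{k_+/2}$. Taking logarithms proves the claim. $\square$

## E Proof of Section 4.3

We prove the three parts of Theorem 3 in turn. In the first two, we write $x=\rho\theta$ as above.

### E.1 Revealed Noise

Here $b\ge0$ is the parameter in part (a). Query $0$, put $t=\langle\theta,v\rangle$, and define
$$\xi_x=h(v)\,e^{\rho t-\rho^2/2}\,\mathbf 1\{t\le b\}.$$
A change of measure gives $P_f(x)-\Phi(\rho-b)\le\mathbb E\xi_x\le P_f(x)$. Since $0\le\xi_x\le e^{b^2/2}$, it follows that $\mathbb E\xi_x^2\le e^{b^2/2}$. Apply Lemma 5 with $\beta=\Phi(r-b)$ and $\alpha=\varepsilon/6$. $\square$

### E.2 Random Noise Level

For $s\ge1/2$ and $z\sim N(0,I)$, let
$$D_j(s)=s^{-j/2}\,\mathbb E[h(\sqrt s\,z)H_j(\langle\theta,z\rangle)],\qquad\text{so that }|D_j(s)|\le2^{j/2}.$$
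The expansion $e^{at-a^2/2}=\sum_ja^jH_j(t)/\sqrt{j!}$ gives $P_f(x)=\sum_j\rho^j\,\mathbb ED_j(S)/\sqrt{j!}$.

Query $\sqrt w\,u$ with $u\sim N(0,I)$, and let $Y$ be the resulting label. By (2), $\mathbb E[YH_j(\langle\theta,u\rangle)]=w^{j/2}\,\mathbb ED_j(S+w)$. Hence the estimate
$$\xi_x=Y\sum_{j<K}\frac{\rho^jw^{-j/2}}{\sqrt{j!}}H_j(\langle\theta,u\rangle)$$
has bias at most
$$\sum_{j\ge K}\frac{(\sqrt2\,r)^j}{\sqrt{j!}}+\|p_S(\cdot-w)-p_S\|_1\sum_{j\ge0}\frac{(\sqrt2\,r)^j}{\sqrt{j!}}.$$
Translation is continuous in $L^1$. We can therefore make the bias at most $\varepsilon/6$ by choosing $K$ and $w$ in terms of $r,\varepsilon$ and $p_S$ alone. The second moment of $\xi_x$ is then bounded independently of $d$. Apply Lemma 5 with $\beta=0$ and $\alpha=\varepsilon/6$. $\square$

### E.3 Ball Noise

**The hidden direction.** Let $\gamma_d$ be the density of $\sqrt d\,y_1$, for $y$ uniform on the unit sphere. It is proportional to $(1-t^2/d)_+^{(d-3)/2}$. For fixed $j$, we have $t^j\gamma_d\to t^j\gamma$ uniformly and in $L^2$.

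Let $\Pi_d$ be the orthogonal projection onto the span of $t^j\gamma_d$ for $j<k$. Then $\Pi_dg\to\Pi g=0$ uniformly. For large $d$, the function $g_d=g-\Pi_dg$ therefore takes values in $[-1/k,1+1/k]$. It is orthogonal under $\gamma_d$ to every polynomial of degree less than $k$.

Draw $\theta$ uniformly from the unit sphere, set $\delta=1/k$, and define, for $z\ne0$,
$$G_\theta(z)=2\delta+(1-4\delta)\,g_d\Big(\frac{\sqrt d\,\langle\theta,z\rangle}{\|z\|}\Big)\mathbf 1\{\|z\|^2\le d+9k\}.$$
Write $\mathbb EG_\theta(x+v)=2\delta+s_\theta(x)$, where $v$ is now uniform on the ball $\mathbb B$ of radius $\sqrt d$.

**The planted point.** Let $\rho=\min\{r,3b/2\}$ and $z=\rho\theta+v$. Since $\mathbb E\langle\theta,v\rangle^2\le1$, we have $\langle\theta,v\rangle\le\sqrt k$ with probability at least $1-1/k$. On this event $\|z\|^2\le d+9k$. Also, $\sqrt d\,\langle\theta,z\rangle/\|z\|$ converges in law to $\rho+Z$. By (7), for large $d$,
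$$2\delta+s_\theta(\rho\theta)\ge\Phi(r-b)-C\eta_k .$$

**Every query has a small signal.** For any $x$, let $m_x$ be the subprobability density of $(x+v)/\|x+v\|$ on the event $\|x+v\|^2\le d+9k$, relative to the uniform probability measure on the sphere. Comparing volumes gives $m_x\le(1+9k/d)^{d/2}\le e^{5k}$. Moreover,
$$s_\theta(x)=(1-4\delta)\,\mathbb E_y\big[g_d(\sqrt d\,\langle\theta,y\rangle)\,m_x(y)\big].$$

By the Funk–Hecke formula [21], this integral operator acts on spherical harmonics of degree $j$ by a scalar $\kappa_j$. That scalar is the integral of $g_d\gamma_d$ against a polynomial of degree $j$, so $\kappa_j=0$ for $j<k$.

Let $N_j$ be the dimension of the harmonics of degree $j$. Computing the Hilbert–Schmidt norm gives $\sum_jN_j\kappa_j^2=\int g_d^2\gamma_d\le4$. For $j\ge k$ we have $N_j\ge\binom{d+j-2}{j}\ge(d-1)^k/k!$. Therefore
$$\mathbb E_\theta s_\theta(x)^2\le\frac{4e^{10k}k!}{(d-1)^k}\le(C_2k/d)^k$$
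for an absolute constant $C_2$. With $C\ge2C_2$, Lemma 4 bounds the expected success against the bit oracle by $C/k$.

**Deterministic models.** Partition $\mathbb R^d$ into cubes of side $\ell$, and give each cube an independent uniform variable on $[0,1]$. Set $f(z)=-1$ if the variable of the cube containing $z$ is less than $G_\theta(z)$, and $f(z)=1$ otherwise. Averaged over these variables, $P_f(x)=2\delta+s_\theta(x)$ for each fixed $x$.

Treat $\hat x$ as one additional query. Two of the $Q+1$ noisy points share a cube with probability at most $(Q+1)^2\ell^d/\operatorname{vol}(\mathbb B)$, which is below $1/k$ for small $\ell$. Until that happens, the answers have the law of the bit oracle. The average gap over these models is thus at least $\Phi(r-b)-C\eta_k$, so some deterministic $f$ has at least this gap. $\square$
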